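# A SHORT PROOF OF THE ERROR PROPAGATION BOUND FOR THE ABS CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galántai bounded the propagation of errors in the ABS class for nonsingular linear systems, in a model where the iterates are perturbed while the search and scaling vectors remain exact. We prove his bound by following each scaled residual separately, with no calculus of projectors. The same computation and a trace identity give the conditions for optimal stability in the spectral and Frobenius norms.

*Key words and phrases:* ABS methods, conjugate directions, error propagation, optimal stability.

## 1. Introduction

Consider the system

$$A^Tx=b \tag{1.1}$$

with a nonsingular matrix $A\in R^{n\times n}$. Let $P=[p_1,\ldots,p_n]$ and $V=[v_1,\ldots,v_n]$ be nonsingular real matrices which are $A^T$-conjugate in the sense of Stewart (1973), that is,

$$v_i^TA^Tp_k=0\qquad(i<k). \tag{1.2}$$

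Then $V^TA^TP$ is triangular and nonsingular, so $v_k^TA^Tp_k\ne0$. Starting from any $x_0\in R^n$, the corresponding conjugate direction method computes

$$x_k=\Psi_k(x_{k-1})\quad(k=1,\ldots,n),\qquad \Psi_k(x)=x-\frac{v_k^T(A^Tx-b)}{v_k^TA^Tp_k}\,p_k. \tag{1.3}$$

The ABS methods, which originate in Abaffy *et al.* (1984), obtain their directions from

$$H_1=I,\qquad p_k=H_k^Tz_k,\qquad H_{k+1}=H_k-\frac{H_kAv_kw_k^TH_k}{w_k^TH_kAv_k}, \tag{1.4}$$

where $z_k$ and $w_k$ are chosen so that the denominators in (1.3) and (1.4) are nonzero. These directions satisfy (1.2), because $H_{i+1}Av_i=0$ and a null vector of one $H_k$ is a null vector of all later ones. We work throughout with the whole class (1.2)–(1.3).

Broyden (1974, 1985) measured stability by the effect of one intermediate error on the final result, and he characterized the optimal methods. Galántai (1991) showed that the amplification of an error in an iterate is at most $\kappa(A)\kappa(V)$, where $\kappa$ is the condition number. He also reproved Broyden's characterization, found its analogue for residuals, and allowed an error at every step. His proof writes the error matrix as a product of projectors, shows that the product is again a projector, determines its range and null space, and deduces a closed formula from them. For optimality he adds an orthogonal block reduction and an eigenvalue computation.

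We prove all four theorems of Galántai (1991) by a shorter route. Step $i$ solves the $i$-th scaled equation, and later steps do not change the residual of that equation. This is the familiar reason for finite termination, and it underlies the Petrov–Galerkin description of the class (see Spedicato *et al.* (2002)). Applied to the perturbed iteration, it gives the closed formula immediately, for any number of errors.

The results, the closed formula and the norm estimate drawn from it are due to Broyden and Galántai, and the trace identity in Lemma 2.1 is standard. Our contribution is the derivation. The proof we compare with is that of Galántai (1991), on which we also rely for the account of Broyden's work. We have not been able to consult Broyden's papers or the monographs of Abaffy and Spedicato (1989) and Galántai (2004). No result from the literature is used below.

## 2. Error analysis through the scaled residuals

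Vectors are measured in the Euclidean norm. For matrices, $\|\cdot\|$ is either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, and $\kappa(M)=\|M\|\,\|M^{-1}\|$ in the chosen norm. We put

$$B=V^TA^T,\qquad E_m=\mathrm{diag}(1,\ldots,1,0,\ldots,0)\quad(m\text{ ones}).$$

Suppose that arbitrary errors $\epsilon_0,\ldots,\epsilon_{n-1}$ are added to the iterates, while $P$ and $V$ are unchanged:

$$x'_0=x_0,\qquad x'_k=\Psi_k(x'_{k-1}+\epsilon_{k-1})\qquad(k=1,\ldots,n). \tag{2.1}$$

This is Galántai's extended model. Broyden's model is the case in which only one $\epsilon_m$ is nonzero.

Let $\rho_i(x)=v_i^T(A^Tx-b)$ be the $i$-th scaled residual. By (1.3) and (1.2), for every $x$,

$$\rho_i(\Psi_k(x))=\rho_i(x)-\frac{v_i^TA^Tp_k}{v_k^TA^Tp_k}\,\rho_k(x)=\begin{cases}0&(k=i),\\ \rho_i(x)&(k>i).\end{cases}$$

Thus $\rho_i(x'_i)=0$, and from then on $\rho_i$ is changed only by the errors. Therefore

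$$\rho_i(x'_n)=v_i^TA^T(\epsilon_i+\cdots+\epsilon_{n-1})\qquad(i=1,\ldots,n), \tag{2.2}$$

the sum being empty for $i=n$. Taking all errors to be zero gives $\rho_i(x_n)=0$. Hence (2.2) is the $i$-th row of the equation $B(x'_n-x_n)=\sum_mE_mB\epsilon_m$, and so

$$x'_n-x_n=\sum_{m=0}^{n-1}Q_m\epsilon_m,\qquad Q_m=B^{-1}E_mB. \tag{2.3}$$

The error matrix $Q_m$ is the matrix $Q_{n,m+1}$ of Galántai (1991), and the expression for it is his formula (2.12). Replacing rows by zeros increases neither norm, so

$$\|Q_m\|\le\|B^{-1}\|\,\|E_mB\|\le\kappa(B)\le\kappa(A)\kappa(V).$$

This completes the proof of the main result, which contains Theorems 2.2 and 2.4 of Galántai (1991).

**THEOREM 2.1.** *For every method (1.2)–(1.3), and in either matrix norm, the perturbed iteration (2.1) satisfies*

$$\|x'_n-x_n\|\le\sum_{m=0}^{n-1}\|Q_m\|\,\|\epsilon_m\|\le\kappa(A)\kappa(V)\sum_{m=0}^{n-1}\|\epsilon_m\|. \tag{2.4}$$

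*In particular, if $\epsilon_m$ is the only error, then $\|x'_n-x_n\|\le\kappa(A)\kappa(V)\|\epsilon_m\|$.*

We turn to optimality. For a given $A$, a method is *optimal in Broyden's sense* if for every $m$ it minimizes $\|Q_m\|$ over the class (1.2)–(1.3). Since $Q_0=0$, only $1\le m<n$ matters. One lemma covers both norms, for errors as well as for residuals.

**LEMMA 2.1.** *Let $C\in R^{n\times n}$ be nonsingular, let $1\le m<n$, and put $Q=C^{-1}E_mC$. Then $\|Q\|_2\ge1$ and $\|Q\|_F\ge\sqrt m$. In each inequality, equality holds if and only if the first $m$ rows of $C$ are orthogonal to the remaining rows.*

**PROOF.** We have $\operatorname{tr}Q^2=\operatorname{tr}E_m=m$. Also $\|Q\|_F^2\le m\|Q\|_2^2$, since $Q$ has rank $m$. Consequently

$$0\le\tfrac12\|Q-Q^T\|_F^2=\|Q\|_F^2-m\le m\left(\|Q\|_2^2-1\right).$$

This proves both inequalities and shows that equality in either one forces $Q=Q^T$. Conversely, if $Q$ is symmetric, its singular values are the moduli of its eigenvalues. These are $m$ ones and $n-m$ zeros, so equality holds in both.

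Finally, with $G=CC^T$,

$$C(Q-Q^T)C^T=E_mG-GE_m.$$

The right side vanishes exactly when $g_{ij}=0$ for all $i\le m<j$, which is the stated orthogonality. ∎

It follows that the lower bounds are attained for all $m$ if and only if $CC^T$ is diagonal. Apply this to $C=B$, for which $CC^T=V^TA^TAV$. Every nonsingular $V$ occurs in the class, for instance with $P=B^{-1}$. The choice $V=A^{-1}$ therefore shows that the lower bounds are the minima over the class. We obtain Broyden's criterion, which is Theorem 2.1 of Galántai (1991).

**THEOREM 2.2.** *In either matrix norm, a method (1.2)–(1.3) is optimal in Broyden's sense if and only if $V^TA^TAV$ is diagonal. In that case $\|Q_m\|_2=1$ and $\|Q_m\|_F=\sqrt m$ for $1\le m<n$, so the factor $\kappa(A)\kappa(V)$ in (2.4) may be replaced by $1$.*

The error $\epsilon_m$ changes the current residual by $A^T\epsilon_m$. Multiplying (2.3) by $A^T$ shows how this change reaches the final residual:

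$$A^T(x'_n-x_n)=\sum_{m=0}^{n-1}R_m\,(A^T\epsilon_m),\qquad R_m=A^TQ_mA^{-T}=V^{-T}E_mV^T. \tag{2.5}$$

A method is *optimal for the residual perturbation* if for every $m$ it minimizes $\|R_m\|$ over the class. Lemma 2.1 now applies with $C=V^T$, for which $CC^T=V^TV$, and the lower bounds are attained by $V=I$. This gives Theorem 2.3 of Galántai (1991).

**THEOREM 2.3.** *In either matrix norm, a method (1.2)–(1.3) is optimal for the residual perturbation if and only if $V^TV$ is diagonal.*

Like the four theorems they reproduce, these results concern errors in the iterates. Errors in the matrices $H_k$, for which Galántai (1991) gives a separate estimate at the end of his paper, lie outside the model (2.1) and are not treated here.
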